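# A Boundary Structure Inequality That Characterizes the Semidefinite Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a closed, pointed convex cone of dimension at least two that has no face of dimension $2,\dots,a+1$, where $a\ge1$. Over such a cone, every extreme solution of a cone program with $a+1$ equations has "rank one". Let $p$ be the largest dimension of the residual subspace of an extreme ray of $K$. We prove that

- $\dim K\le (p+a)(p+2)/(2a)$. No smoothness, algebraicity or facial exposedness is assumed.
- If $K^*$ is facially exposed and $p>a$, then equality holds exactly for the real, complex and quaternionic semidefinite cones of order at least three, and for the octonionic one of order three.
- Consequently, among cones with a facially exposed dual, each of these cones is determined by the dimensions of its faces and of their complementary faces.

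## 1 Introduction

Consider the cone program

$$
(P)\qquad \min\ \{\,\langle c,x\rangle \mid x\in K,\ Ax=b\,\}
$$

where

- $K$ is a *proper* cone: closed, convex, pointed, and with nonempty interior.
- $Ax=b$ consists of $m$ independent equations.

Pataki [18] showed that much of the geometry of (P) follows from the dimensions of the faces $F$ of $K$ and of their complementary faces $F^\triangle$. Write $\operatorname{res}F=(\operatorname{lin}F+\operatorname{lin}F^\triangle)^\perp$ for the residual subspace. If $F$ is the minimal face containing a feasible $x$, then

$$
x \text{ extreme}\ \Rightarrow\ \dim F\le m,\qquad x\text{ nondegenerate}\ \Rightarrow\ m\le \dim F+\dim\operatorname{res}F. \tag{1.1}
$$

For the semidefinite cone $\mathcal S^n_+$ these are the familiar rank bounds. We study the converse questions: which dimension data can a cone have, and do the data of $\mathcal S^n_+$ belong to any other cone?

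Call a solution *rank one* if it lies on an extreme ray. By (1.1), two numbers govern such solutions.

(1) If $K$ has no face of dimension $2,\dots,a+1$, then all extreme solutions have rank one as long as $m\le a+1$. This is the hidden convexity behind the S-lemma.

(2) If $p$ is the largest value of $\dim\operatorname{res}F$ over the extreme rays, then all rank one solutions are degenerate as soon as $m>p+1$.

We show that when $a\ge 1$, these two thresholds bound the dimension of the cone:

$$
\dim K\ \le\ \frac{(p+a)(p+2)}{2a}. \tag{1.2}
$$

For $\mathcal S^n_+$ we have $a=1$ and $p=n-1$, and (1.2) holds with equality. We also show that if $K^*$ is facially exposed and $p>a$, then only the semidefinite cones over $\mathbb R,\mathbb C,\mathbb H,\mathbb O$ give equality. Thus a dimension count produces the symmetry group, the self-duality and the algebraic boundary of these cones.

The main difficulty is that the extreme rays of a general cone need not form a manifold. They can form a fractal, and second derivatives can vanish wherever they exist. We therefore rescale the cone near a typical extreme ray, and build a matrix pencil from the supporting planes of the limit. This pencil replaces the second fundamental form.

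Section 2 collects notation and basic facts. Section 3 states the results and proves (1.2), Section 4 treats equality, and Section 5 discusses earlier work. Two technical lemmas are proved in the appendices.

## 2 Preliminaries

**Cones and their bases** Throughout, $K$ is a proper cone in a euclidean space $V$ of dimension $d+1\ge2$. For a face $F$ we put $F^\triangle=K^*\cap F^\perp$.

We fix a compact base $C$ of $K$ and regard it as a convex body in $\mathbb R^d$. Then $K^*$ is the cone of affine functions that are nonnegative on $C$. The set of extreme points of $C$ is denoted by $E$. For $x\in E$ let

$$
x^\triangle=\{z\in K^*\mid z(x)=0\},\qquad T_x=\{y\in\mathbb R^d\mid z(y)=0\ \ \forall z\in x^\triangle\}.
$$

If $F$ is the ray through $x$, then $\dim T_x=d-\dim x^\triangle=\dim\operatorname{res}F$. We write $p(K)$ for the maximum of this number.

If $K^*$ is facially exposed, the minimal face of $K^*$ containing $z$ consists of all members of $K^*$ that vanish on $C\cap\{z=0\}$. In that case

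$$
z \text{ on the relative boundary of } x^\triangle\quad\Rightarrow\quad C\cap\{z=0\}\not\subseteq T_x. \tag{2.1}
$$

**Gaps** For an integer $a\ge1$, we say that $K$ *has gap* $a$ if no face of $K$, including $K$ itself, has dimension $2,\dots,a+1$. By the first implication of (1.1),

$$
\operatorname{ext}(F\cap L)\subseteq E\quad\text{for every face $F$ of $C$ and affine subspace $L$ of codimension}\le a. \tag{2.2}
$$

A face of $C$ of dimension $a+1$ is then called an *oval*. Its relative boundary is a topological $a$-sphere contained in $E$, and any two points of this sphere generate the oval.

**Example 2.1 (The semidefinite cones)** Let $\mathbb A$ be $\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$, and let $\mathcal P_n(\mathbb A)$ be the cone of positive semidefinite Hermitian matrices of order $n$, with $n\le3$ if $\mathbb A=\mathbb O$. It is self-dual and facially exposed. With $a=\dim\mathbb A$, a face of rank $r$ has dimension $r+ar(r-1)/2$, and its complementary face has rank $n-r$; see [6]. Every row of Table 1 gives equality in (1.2). □

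| $K$ | $\dim K$ | gap $a$ | $p(K)$ |
|---|---|---|---|
| $\mathcal P_n(\mathbb R)=\mathcal S^n_+$ | $t(n):=n(n+1)/2$ | 1 | $n-1$ |
| $\mathcal P_n(\mathbb C)$ | $n^2$ | 2 | $2(n-1)$ |
| $\mathcal P_n(\mathbb H)$ | $n(2n-1)$ | 4 | $4(n-1)$ |
| $\mathcal P_3(\mathbb O)$ | 27 | 8 | 16 |

Table 1: The semidefinite cones

We write $\mathcal H^r$ for $r$-dimensional Hausdorff measure.

**Lemma 2.2** *Let $K$ have gap $a$, let $F$ be a face of $C$ with more than one point, and let $x\in E\cap F$.*

*(1) Let $L\ni x$ be an affine subspace of codimension at most $a-1$. If $x$ is a local minimum of an affine function $f$ on $E\cap F\cap L$, then it minimizes $f$ on $F\cap L$.*

*(2) Every neighborhood of $x$ in $E\cap F$ has positive $\mathcal H^a$-measure.*

*(3) If a linear map $\alpha:\mathbb R^d\to\mathbb R^a$ is injective on a neighborhood of $x$ in $E\cap F$, then $F$ is an oval.*

**Proof** As $x$ is extreme, there is an affine $\varphi$ with $\varphi(x)<0$ such that $F\cap\{\varphi\le0\}$ lies in any prescribed neighborhood of $x$.

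(1): By (2.2), the extreme points of $F\cap L\cap\{\varphi\le0\}$ lie in $E$. So $f\ge f(x)$ on this set, which is a neighborhood of $x$ in the convex set $F\cap L$.

(2): Let $\alpha$ be any linear map of $\operatorname{aff}F$ onto $\mathbb R^a$. By (2.2), the minimum $\mu(s)$ of $\varphi$ on $F\cap\alpha^{-1}(s)$ is attained in $E$. Hence $\alpha(E\cap F\cap\{\varphi<0\})$ has nonempty interior.

(3): After replacing redundant coordinates of $\alpha$, we may assume that it maps $\operatorname{aff}F$ onto $\mathbb R^a$. The function $\mu$ is convex. By injectivity, $\varphi(y)=\mu(\alpha y)$ for all $y\in E\cap F$ with $\varphi(y)<0$.

Suppose $\dim F\ge a+2$. Take $y_0\in\operatorname{ri}F$ with $\varphi(y_0)<0$, and let $F'$ be the part of $F$ over a line through $\alpha y_0$. Then $\dim F'\ge3$. The fiber through $y_0$ has at least two extreme points, so $\varphi\geq0$ at one of them. Hence for $\varphi(y_0)<c<0$, the set $F'\cap\{\varphi=c\}$ has dimension at least two, and so at least three extreme points. They lie in $E$, and give three points of the line at which $\mu=c$. But a convex function on an interval takes a nonminimal value at most twice. □

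**Tools from analysis** Besides invariance of domain, we use the following facts.

- *Fort's theorem* [8]. An upper semicontinuous map from a Baire space to the nonempty compact subsets of a euclidean space is continuous at the points of a dense $G_\delta$ set.
- *The Anderson–Klee theorem* ([1]; [22], Theorem 2.2.5). The points of a convex body in $\mathbb R^d$ whose normal cone has dimension at least $d-r$ form a set of $\sigma$-finite $\mathcal H^r$-measure.
- *Alexandrov's theorem* ([19], Theorem 13.51). A convex function $u$ is *twice differentiable* at almost every $v_0$. This means that $\partial u(v)=\nabla u(v_0)+H(v-v_0)+o(|v-v_0|)$ for a symmetric $H$. In particular $u$ is strictly differentiable at $v_0$.
- *The coarea formula and inequality* ([7], 3.2.11 and 2.10.25). Let $\psi$ be a locally Lipschitz map to an $r$-manifold. If $S\subseteq\mathbb R^p$ is a Borel set, then $\int_S J\psi=\int\mathcal H^{p-r}(S\cap\psi^{-1}(s))\,ds$. If $S$ is any set with $\mathcal H^{r+j}(S)=0$, then almost every fiber of $\psi$ meets $S$ in an $\mathcal H^j$-null set.

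## 3 The gap inequality: main results

### 3.1 Statement of the results

**Theorem 3.1 (Gap Inequality)** *Let $K$ be a proper cone of dimension at least two with gap $a$. For all extreme rays $F$ in a dense $G_\delta$ set, the number $p=\dim\operatorname{res}F$ satisfies $p\ge a$ and (1.2). In particular, (1.2) holds with $p=p(K)$.*

**Theorem 3.2 (Rigidity)** *Suppose in addition that $K^*$ is facially exposed and $p=p(K)>a$. Then equality holds in (1.2) if and only if $K$ is linearly isomorphic to $\mathcal P_n(\mathbb A)$, with $\dim\mathbb A=a$ and $n=1+p/a\ge3$.*

When $p=a$, equality says only that $K$ is a strictly convex cone of dimension $a+2$.

**Corollary 3.3** *Let $n\ge3$, and let $K$ be a proper cone with $K^*$ facially exposed. Then $K$ is linearly isomorphic to $\mathcal S^n_+$ if and only if*

*(1) $\dim K=t(n)$,*

*(2) $K$ has no two-dimensional face, and*

*(3) $\dim F^\triangle\ge t(n-1)$ for every extreme ray $F$.*

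**Proof** Conditions (1) and (3) give $p(K)\le n-1$. Theorem 3.1 with $a=1$ then forces $p(K)=n-1$, and Theorem 3.2 applies. The converse is Example 2.1. □

The other rows of Table 1 give analogous statements.

**Remark 3.4** For $a=1$, Theorem 3.1 says the following. If a convex body in $\mathbb R^d$, $d\geq2$, has no edges, then the normal cone at a typical extreme point has codimension at least $(\sqrt{8d+9}-3)/2$. Without a gap there is no such bound, as polytopes show. We do not know whether the exposedness of $K^*$ can be dropped from Theorem 3.2. □

We shall use the function $g(p)=p(p-a+2)/(2a)$. It is increasing for $p\ge a$, the right side of (1.2) equals $1+p+g(p)$, and

$$
g(a)=1,\qquad g(p)=g(p-a)+(p-a+1). \tag{3.1}
$$

From now on $K$ has gap $a$.

### 3.2 A limit at a typical extreme point

The set $E$ is a $G_\delta$ subset of $C$, hence a Baire space. Normalize the members of $K^*$ by their value at a fixed interior point of $C$. Then $x\mapsto x^\triangle$ is upper semicontinuous. We call $x\in E$ *typical* if this map, restricted to $E$, is continuous at $x$. By Fort's theorem the typical points form a dense $G_\delta$ set.

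Choose a typical $x_0$ for which $k=\dim x_0^\triangle$ is largest, and put $p=d-k$. To prove Theorem 3.1, it suffices to show that $p\ge a$ and $k\le g(p)$.

Take coordinates $(v,w)\in\mathbb R^p\times\mathbb R^k$ with $x_0=0$ and $T_{x_0}=\{w=0\}$. Then $x_0^\triangle=\{\lambda\cdot w\mid\lambda\in\Lambda\}$ for a proper cone $\Lambda\subseteq\mathbb R^k$. Put $Q=\Lambda^*$, and fix $\lambda_0\in\operatorname{int}\Lambda$.

For typical $x$ near $x_0$, continuity and the choice of $k$ give $\dim x^\triangle=k$. Thus $T_x$ is the graph of an affine map $\sigma_x:\mathbb R^p\to\mathbb R^k$, and

$$
x^\triangle=\{\lambda\cdot(w-\sigma_x(v))\mid\lambda\in\Lambda_x\},\qquad \sigma_x\to0,\quad\Lambda_x\to\Lambda\quad\text{as }x\to x_0. \tag{3.2}
$$

No nonzero member of $x_0^\triangle$ depends on $v$ alone. So $0$ is interior to the projection of $C$ to $\mathbb R^p$, and the convex functions

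$$
u_\lambda(v)=\min\{\lambda\cdot w\mid(v,w)\in C\}
$$

are finite near $0$.

**Lemma 3.5** *Near $x_0$, the set $E$ lies in the graph of a map $w=h(v)$ whose components in a suitable basis are convex. Moreover $p\ge a$.*

**Proof** Take a basis $\lambda_1,\dots,\lambda_k$ in $\operatorname{int}\Lambda$, and define $h$ by $\lambda_i\cdot h=u_{\lambda_i}$. By (3.2), the typical points near $x_0$ lie on the graph. By density, so do all points of $E$ near $x_0$. As $h$ is locally Lipschitz, Lemma 2.2 (2) gives $p\ge a$. □

Let $u$ be a convex function on an open convex subset of $\mathbb R^p$. A *section* of $u$ is a nonempty set $S=\{u<l\}$, with $l$ affine, whose closure is a compact subset of the domain. Its *depth* is $\delta=\max(l-u)$. Let $\mathbb B_r$ be the open ball of radius $r$ about $0$. By John's theorem there is an affine bijection $\Phi$ with $\mathbb B_1\subseteq\Phi^{-1}(S)\subseteq\mathbb B_p$. We call $\tilde u=(u-l)\circ\Phi/\delta$ a *normalization*. The next lemma is proved in Appendix A.

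**Lemma 3.6 (Rescaling)** *There are constants $c_1,c_2,\dots$, depending only on $p$, with the following property. For every $j$, each section $S_0$ contains a section that has a normalization with $\Phi(\mathbb B_{2^j})\subseteq S_0$ and $\tilde u\le c_i$ on $\mathbb B_{2^i}$ for all $i\le j$.*

**Proposition 3.7** *There are a closed convex set $D\subseteq\mathbb R^p\times Q$ and a set $X\subseteq D$ containing $0$ such that:*

*(1) $D$ projects onto $\mathbb R^p$, $D+(\{0\}\times Q)=D$, and some affine function $z_0$ has compact sublevel sets on $D$.*

*(2) For each $y=(v_y,w_y)\in X$ there is an affine map $\tau_y:\mathbb R^p\to\mathbb R^k$ with $\tau_y(v_y)=w_y$ and $w-\tau_y(v)\in Q$ on $D$. Also, $\tau_0=0$.*

*(3) If $L$ is an affine subspace of codimension at most $a$ and $D\cap L$ is compact, then $D\cap L=\operatorname{conv}(X\cap L)$.*

**Proof** Let $u=u_{\lambda_0}$. Since $x_0$ is extreme, there is an affine $b(v)$ with $b(0)>0$ such that $C\cap\{w=0,\ b\ge0\}$ is as small as we like. For small $\epsilon>0$, the same holds for the cap $C\cap\{\lambda_0\cdot w\le\epsilon b(v)\}$. Choose such a cap within distance $1/j$ of $x_0$, with the section $\{u<\epsilon b\}$ of depth below $1/j$.

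Lemma 3.6 gives a smaller section $\{u<l_j\}$, with data $\delta_j,\Phi_j,\tilde u_j$. The cap $C\cap\{\lambda_0\cdot w<l_j(v)\}$ lies in the previous one. It contains an extreme point, hence a typical point $x_j$. Put

$$
\Psi_j(v,w)=\bigl(\Phi_j^{-1}v,\ (w-\sigma_{x_j}(v))/\delta_j\bigr),\qquad C_j=\Psi_j(C).
$$

Note that

$$
\text{if } y_j\in C_j \text{ is bounded, then } \Psi_j^{-1}(y_j)\to x_0. \tag{3.3}
$$

Along a subsequence, $C_j$ and $\Psi_j(E)$ converge in the sense of Kuratowski to sets $D$ and $X$. By (3.2), $D\subseteq\mathbb R^p\times Q$.

(1): The minimum of $\lambda_0\cdot w$ on the fibers of $C_j$ is $\tilde u_j-m_j$, where the affine function $m_j$ supports $\tilde u_j$ at a point of $\mathbb B_p$. These functions are uniformly bounded on each ball. So over each ball the fibers of $C_j$ contain uniformly bounded points, and $D$ projects onto $\mathbb R^p$.

Let $z_0$ be a limit of $\lambda_0\cdot w+m_j(v)$. By convexity, $\tilde u_j(v)\ge(|v|-p)/(2p)$ for $|v|\ge p$. Since $w\in Q$ on $D$, the sublevel sets of $z_0$ are compact.

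Suppose $y\in D$, $\rho\in Q$ and $y+(0,\rho)\notin D$. Separate $y+(0,\rho)$ from $C_j$ at the nearest point of $C_j$. The $w$-part $\nu_j$ of the inner unit normal satisfies $\limsup\nu_j\cdot\rho<0$. By (3.3) and upper semicontinuity, every limit of $\nu_j/|\nu_j|$ lies in $\Lambda$. This is a contradiction.

(2): Each $y\in X$ is a limit of images of typical points, and these points tend to $x_0$ by (3.3). Transform their maps $\sigma_x$ by $\Psi_j$. For $\lambda$ near $\lambda_0$, the $\lambda$-components of the transformed maps are uniformly bounded above on each ball, and bounded at points tending to $v_y$. So the maps have a convergent subsequence, and by (3.2) the limit serves as $\tau_y$. The points $x_j$ give a point of $X$ with $\tau=0$, and we translate it to the origin.

(3): Let $y\in D\cap L$, take $y_j\in C_j$ tending to $y$, and let $L_j$ be parallel to $L$ through $y_j$. The sets $C_j\cap L_j$ are uniformly bounded, since otherwise $D\cap L$ would contain a ray. By (2.2), $y_j$ is a convex combination of $d+1$ points of $\Psi_j(E)\cap L_j$. Now pass to the limit. □

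### 3.3 The pencil of the limit

Let $B_y\in\mathbb R^{k\times p}$ be the linear part of $\tau_y$. Fix a basis of the span of all the $B_y$. For $\lambda\in\mathbb R^k$, let $M(\lambda)$ be the matrix with rows $\lambda^TB$, where $B$ runs through this basis. For $\lambda\in\Lambda$ put

$$
f_\lambda(v)=\sup_{y\in X}\lambda\cdot\tau_y(v).
$$

This is a finite convex function on $\mathbb R^p$, invariant under translation by $\ker M(\lambda)$. We have $f_\lambda(v)\le\lambda\cdot w$ on $D$, with equality on $X$.

For a face $G$ of $\Lambda$ define

$$
U_G=\bigcap_{\lambda\in G}\ker M(\lambda),\qquad p_G=p-\dim U_G .
$$

In this subsection we fix the following data.

- $G$ is a nonzero face of $\Lambda$, and $G^*$ is its dual cone within $\operatorname{lin}G$. A bar denotes orthogonal projection to $\operatorname{lin}G$.
- $\lambda$ is a relative boundary point of $G$, and $G'$ is the minimal face containing it.
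- $\rho\in G^*$ is nonzero, and $\lambda\cdot\rho=0$.

**Lemma 3.8** *Let $L\subseteq\mathbb R^p$ be a linear subspace of codimension at most $a-1$. There is a set $Y\subseteq X$ such that the $v_y$ with $y\in Y$ lie in $L$ and are bounded modulo $U_{G'}$, and*

$$
(0,r\rho)\in\operatorname{cl}\operatorname{conv}\{(v_y,\bar w_y)\mid y\in Y\}\qquad\text{for all } r>0 .
$$

**Proof** Write $\lambda=\sum\lambda_i$, with the $\lambda_i\in G'$ spanning $\operatorname{lin}G'$. The slopes of the affine minorants of $f=\sum f_{\lambda_i}$ form a convex subset of $U_{G'}^\perp$. This set contains $0$ and all the $\lambda_i^TB_y$, so it has an interior point $\xi$ relative to $U_{G'}^\perp$. Then $f(v)-\xi\cdot v$ is bounded below, and its sublevel sets are bounded modulo $U_{G'}$.

Put $z=\lambda\cdot w-\xi\cdot v$, which is at least $f(v)-\xi\cdot v$ on $D$. Let $Y=\{y\in X\mid v_y\in L,\ z(y)\le2\}$.

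Since $G=\Lambda\cap\operatorname{lin}G$, the set $\bar Q$ is dense in $G^*$. Take $w\in Q$ with $\bar w$ arbitrarily close to $r\rho$. Then $y^*=(0,w)$ lies in $D$, and $z(y^*)\le1$. For $\epsilon>0$ the set

$$
D\cap\{v\in L,\ \ z+\epsilon z_0=(z+\epsilon z_0)(y^*)\}
$$

is compact, and for small $\epsilon$ we have $z\le2$ on it. By Proposition 3.7 (3), $y^*\in\operatorname{conv}Y$. □

**Lemma 3.9** *The following hold.*

*(1) $p_{G'}\le p_G-a$.*

*(2) Suppose that $\rho$ spans an extreme ray of $G^*$, and that*

$$
M(\mu)\ker M(\lambda)\subseteq\operatorname{im}M(\lambda)\qquad\text{for all }\mu\in\operatorname{lin}G. \tag{3.4}
$$

*Then the subspace $N_\rho=\{v\mid \overline{B_yv}\in\mathbb R\rho\ \ \forall y\in X\}$, which contains $U_G$, has dimension at least $\dim U_G+a$.*

**Proof of (1)** Otherwise, apply Lemma 3.8 with $L=U_G+U_{G'}^\perp$. The $v_y$ with $y\in Y$ are then bounded modulo $U_G$. So $\mu\cdot w_y=f_\mu(v_y)$ is bounded on $Y$ for each $\mu\in G$. This contradicts the lemma for large $r$.

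**Proof of (2)** Otherwise, apply Lemma 3.8 with $L=U_G+N_\rho^\perp$. We work modulo $U_G$, so that $L\cap N_\rho=\{0\}$.

For $y\in Y$ write $v_y=v'+v''$, with $v'\in U_{G'}$ and $v''$ bounded. The row $\lambda^TB_y$ is a subgradient of $f_\lambda$ at $v''$, so it is bounded on $Y$. Let $\mu\in G$. By (3.4), the restriction of $\mu^TB_y$ to $U_{G'}$ is also bounded on $Y$. Since

$$
0\le\mu\cdot w_y=\mu\cdot\tau_y(v'')+\mu^TB_yv'\le f_\mu(v'')+\mu^TB_yv',
$$

we obtain $|\bar w_y|=O(1+|v_y|)$ on $Y$.

Let $R$ be the asymptotic cone of $\{(v_y,\bar w_y)\mid y\in Y\}$. By the last bound, its nonzero elements have $v\ne0$. Moreover $R$ lies in the closed convex cone

$$
\{(v,\bar w)\mid \bar w-\overline{B_yv}\in G^*\ \ \forall y\in X\},
$$

which is pointed because $B_0=0$ and we have factored out $U_G$. Hence $\operatorname{conv}R$ is closed and pointed. A linear function that is positive on $R\setminus\{0\}$ is bounded below on the points $(v_y,\bar w_y)$, $y\in Y$, so by Lemma 3.8 it is nonnegative at $(0,\rho)$. Therefore $(0,\rho)=\sum(v_i,\bar w_i)$, with nonzero terms in $R$.

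For every $y\in X$, this writes $\rho$ as the sum of the vectors $\bar w_i-\overline{B_yv_i}\in G^*$. Each of them must be a multiple of $\rho$. Comparing with $y=0$ gives $v_i\in N_\rho$. Since also $0\ne v_i\in L$, we have a contradiction. □

### 3.4 Counting dimensions

**Proposition 3.10** *Every nonzero face $G$ of $\Lambda$ satisfies $p_G\geq a$ and $\dim G\le g(p_G)$.*

**Proof** Lemma 3.9 (1) with $\lambda=0$ gives $p_G\ge a$. This also settles the case of a ray.

Let $\dim G\ge2$. By induction, Lemma 3.9 (1) and (3.1), it suffices to find a nonzero proper face of codimension at most $p_G-a+1$ in $G$. Take a nonempty open subset $O$ of the relative boundary of $G$, not containing $0$, on which $M$ has constant rank $r$. By Lemma 3.9 (1), $r\le p_G-a$.

*Case 1: (3.4) holds at every $\lambda\in O$.* Let $Z$ be the span of the extreme rays of $G^*$ that are orthogonal to some point of $O$. For linearly independent $\rho$'s the spaces $N_\rho/U_G$ are independent. So Lemma 3.9 (2) gives

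$$
\dim Z\le p_G/a\le p_G-a+1 .
$$

All normals of $G$ at points of $O$ lie in $Z$. Hence for $\lambda\in O$, we have $\lambda+\nu\in G$ for all small $\nu\in\operatorname{lin}G\cap Z^\perp$. The minimal face of $\lambda$ thus has codimension at most $\dim Z$.

*Case 2: (3.4) fails at some $\lambda\in O$.* Choose $v\in\ker M(\lambda)$ and $\eta\in\ker M(\lambda)^T$ such that $\eta^TM(\cdot)v$ does not vanish on $\operatorname{lin}G$. For $\mu\in\operatorname{lin}G$ near $\lambda$, let

$$
S(\mu):\ker M(\lambda)\to\ker M(\lambda)^T
$$

be the Schur complement of the invertible $r\times r$ block of $M(\mu)$. It is analytic and vanishes on $O$. Its derivative at $\lambda$ in the direction $\nu$ is the corresponding block of $M(\nu)$.

So $\eta^TS(\mu)v=0$ defines an analytic hypersurface near $\lambda$. By invariance of domain, this hypersurface coincides with $O$ near $\lambda$. For $\nu$ tangent to it, the derivative of $S$ vanishes, which gives $M(\nu)v\in\operatorname{im}M(\lambda)$. Hence the subspace

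$$
W=\{\mu\in\operatorname{lin}G\mid M(\mu)v=0\}
$$

has codimension at most $r+1\le p_G-a+1$. Every $\mu\in W$ near $\lambda$ satisfies $S(\mu)v=0$, and so lies in $O$. The minimal face of $\lambda$ therefore has dimension at least $\dim W$. □

Taking $G=\Lambda$ gives $k\le g(p)$. Together with Lemma 3.5, **this proves Theorem 3.1.** For the next section we record what happens in the case of equality.

**Proposition 3.11** *Suppose $k=g(p)$ and $p>a$. Then the base $Q_1=Q\cap\{\lambda_0\cdot\rho=1\}$ contains a smooth manifold $\Gamma$ of dimension $p-a$ with the following property. For each $\rho\in\Gamma$ there are $\lambda_\rho\in\Lambda$ and $c>0$ such that*

$$
\lambda_\rho\cdot\rho=0,\qquad\lambda_\rho\cdot\rho'\ge c\,|\rho'-\rho|^2\quad\forall\rho'\in Q_1. \tag{3.5}
$$

**Proof** By (3.1), every nonzero proper face of $\Lambda$ has codimension at least $p-a+1$.

Suppose Case 1 occurs for $G=\Lambda$. Then $p-a+1\le\dim Z\le p/a$. So $a=1$, $\dim Z=p<k$, and the spaces $N_\rho$ span $\mathbb R^p$. Thus every $B_y$ maps into $Z$, and $M(\nu)=0$ for some $\nu\ne0$. Choose a boundary point $\lambda=\lambda_0+s\nu$ of $\Lambda$. Since $\ker M(\lambda)=\ker M(\lambda_0)$, the values $\lambda_0\cdot w_y=f_{\lambda_0}(v_y)$ are bounded on the set $Y$ of Lemma 3.8. This contradicts that lemma.

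So Case 2 occurs, and part of $\partial\Lambda$ is an analytic hypersurface. On an open subset of it, the normal map to $Q_1$ has constant rank $e$. The level sets have codimension $e+1$ in $\mathbb R^k$ and lie in proper faces, so $e\ge p-a$. Choose $\Gamma$ in the image, and let $\lambda_\rho$ be a preimage of $\rho$. The cone $\Lambda$ contains a ball tangent to its boundary at $\lambda_\rho$. Every $\rho'\in Q_1$ is nonnegative on this ball, which gives (3.5). □

## 4 The case of equality

Example 2.1 gives the "if" part of Theorem 3.2. Assume now that $K^*$ is facially exposed, $p=p(K)>a$, and equality holds in (1.2).

By Section 3, every typical point $x$ has $\dim T_x=p$ and $\dim x^\triangle=k=g(p)$. So Proposition 3.11 applies at each of them. We keep $x_0$, the coordinates and the map $h$ of Lemma 3.5. Let $\mathcal M$ be the graph of $h$ over a small ball. We measure subsets of $\mathcal M$ by Lebesgue measure in $v$.

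Call $y\in E\cap\mathcal M$ *smooth* if $h$ is twice differentiable at $v_y$ and $y$ is a density point of $E\cap\mathcal M$. Almost every point of $E\cap\mathcal M$ is smooth. At such a point, each $z\in y^\triangle$, restricted to $\mathcal M$, has zero derivative and a positive semidefinite Hessian. Since $\dim T_y\le p$, it follows that $T_y$ is the tangent plane of $\mathcal M$. Call a smooth point *regular* if one of these Hessians is positive definite.

### 4.1 Regular points exist

**Proposition 4.1** *The set of regular points has positive measure.*

**Proof** Let $x\in E\cap\mathcal M$ be typical. Put $\pi=w-\sigma_x(v)$, and let $\Gamma$ be given by Proposition 3.11 for $\Lambda_x$. After shrinking $\Gamma$, choose a linear map $\beta$ that sends it diffeomorphically onto an open subset of $\mathbb R^{p-a}$. Put $\psi=\beta(\pi)/(\lambda_0\cdot\pi)$, wherever the denominator is positive.

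For $\rho\in\Gamma$, the function $z=\lambda_\rho\cdot\pi$ exposes the face $F_\rho=C\cap\pi^{-1}(\mathbb R_+\rho)$. By (2.1), $F_\rho\not\subseteq T_x$. By Lemma 2.2 (1), applied to $-\lambda_0\cdot\pi$, this face has extreme points outside $T_x$ arbitrarily near $x$. By Lemma 2.2 (2), those lying in $\mathcal M$ have positive $\mathcal H^a$-measure.

The coarea formula now gives a set $S_x$ of positive measure, consisting of smooth points $y\notin T_x$ with two properties: $y$ lies in some $F=F_\rho$, and $d\psi$ has rank $p-a$ on $T_y$. Let $U$ be the $a$-dimensional kernel of this derivative. We claim:

(i) $F$ is an oval.

(ii) Within $\operatorname{aff}F$, the tangent cone of $F$ at $y$ is a halfspace bounded by $y+U$.

(iii) The kernel of the Hessian of $z$ at $y$ lies in $U$.

For (i), take a linear map $\alpha$ to $\mathbb R^a$ that is injective on $U$. By strict differentiability, $(\psi,\alpha)$ is injective on $\mathcal M$ near $y$. As $\psi$ is constant on $\operatorname{aff}F$ near $y$, Lemma 2.2 (3) applies. For (ii), the boundary of the tangent cone lies in $\operatorname{aff}F\cap T_y\subseteq y+U$. Claim (iii) follows from (3.5), since $y$ is a density point.

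The set $E$ has no isolated points, so $\mathcal M$ contains uncountably many typical points. Hence $S_x\cap S_{x'}$ has positive measure for some $x\ne x'$. At most one oval contains both $x$ and $x'$, and its boundary is a null set because $a<p$. So at almost every $y\in S_x\cap S_{x'}$ we have two distinct ovals $F,F'$, with exposing functions $z,z'$ and subspaces $U,U'$.

Suppose $0\ne u\in U\cap U'$. Take directions $e,e'$ pointing from $y$ into $\operatorname{ri}F$ and $\operatorname{ri}F'$. By (ii), for small $s>0$ the boundaries of $F$ and $F'$ contain points

$$
y+su+\delta e,\qquad y+su+\delta'e',
$$

with $\delta,\delta'>0$ tending to $0$ as $s\to0$. Both points lie on $\mathcal M$. By strict differentiability, the values of $z$ at them differ by $o(\delta+\delta')$. But $z$ vanishes on $F$ and on $y+U$, and it increases along $e'$. So $\delta'=o(\delta+\delta')$. Symmetrically $\delta=o(\delta+\delta')$, which is absurd.

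Thus $U\cap U'=\{0\}$. By (iii), $z+z'$ has a positive definite Hessian at $y$. □

### 4.2 The ovals through a regular point

Call a subspace $\mathcal L$ of the symmetric $p\times p$ matrices an *$a$-pencil* if $p\ge a$, it contains a positive definite matrix, and each singular positive semidefinite member has corank at least $a$. The following is proved in Appendix B.

**Lemma 4.2** *An $a$-pencil has dimension at most $g(p)$. Suppose equality holds and $p>a$. Then $p=sa$, and there is an $\mathbb A\in\{\mathbb R,\mathbb C,\mathbb H,\mathbb O\}$ of dimension $a$ such that, in suitable coordinates, $\mathcal L$ consists of the quadratic forms on $\mathbb A^s$ that are linear in $vv^*$. If $\mathbb A=\mathbb O$, then $s=2$.*

Let $x$ be regular. Change coordinates so that $x=0$ and $T_x=\{w=0\}$. Then $h(v)=q(v)+o(|v|^2)$ for a quadratic map $q$. Write $\pi_x=w$, and identify $x^\triangle$ with a proper cone $\Lambda_x\subseteq\mathbb R^k$.

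**Proposition 4.3** *The following hold.*

*(1) In suitable coordinates, $q(v)=vv^*$ on $\mathbb A^s$, and $\Lambda_x^*=\mathcal P_s(\mathbb A)$.*

*(2) For each extreme ray $\mathbb R_+\rho$ of $\mathcal P_s(\mathbb A)$, the face $F_\rho=C\cap\{w\in\mathbb R_+\rho\}$ is an oval. Its boundary is tangent at $x$ to the $a$-dimensional subspace $U_\rho=q^{-1}(\mathbb R_+\rho)$.*

*(3) The boundaries of these ovals cover a neighborhood of $x$ in $\mathcal M$.*

**Proof of (1)** Suppose $\lambda\cdot q$ is positive definite on a subspace $L$ of codimension at most $a-1$. By Lemma 2.2 (1), $x$ minimizes $\lambda\cdot w$ on $C\cap\{v\in L\}$. As $0$ is interior to the projection of $C$, there is a Lagrange multiplier $\xi$ with $\lambda\cdot w-\xi\cdot v\in x^\triangle$. So $\xi=0$ and $\lambda\in\Lambda_x$.

Taking $L=\mathbb R^p$ shows that $\Lambda_x=\{\lambda\mid\lambda\cdot q\succeq0\}$. In particular, $\lambda\mapsto\lambda\cdot q$ is injective. A singular semidefinite form $\lambda\cdot q$ cannot have corank below $a$: subtracting a small definite form from it would give a member of $\Lambda_x$ that is not semidefinite. So these forms make up an $a$-pencil of dimension $g(p)$, and Lemma 4.2 applies.

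**Proof of (2)** The point $x$ is an isolated extreme point of the face $C\cap T_x$. By Lemma 2.2 (2), this face is $\{x\}$. By (2.1), $F_\rho\ne\{x\}$.

The $U_\rho$ are the fibers of the Hopf fibration of $\mathbb A^s$. They vary continuously with $\rho$, and every nonzero vector lies in exactly one of them. For $0\ne u\in U_\rho$, the derivative $dq(u)$ is injective from $U_\rho^\perp$ to $\mathbb R^k/\mathbb R\rho$. Let $\alpha_\rho$ be the orthogonal projection to $U_\rho$. The estimates below are uniform in $\rho$.

If $h(v)\in\mathbb R_+\rho$, then $v-\alpha_\rho v=o(|v|)$. If $v,v'$ are two such points with the same projection $u$, then twice differentiability gives

$$
h(v)-h(v')=dq(u)(v-v')+o(|u|\,|v-v'|).
$$

The left side lies in $\mathbb R\rho$, so $v=v'$ when both points are small. Thus for some $r>0$, each $\alpha_\rho$ is injective on $\{|v|<r,\ h(v)\in\mathbb R_+\rho\}$. By Lemma 2.2 (3), $F_\rho$ is an oval.

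**Proof of (3)** Project the part of $\partial F_\rho$ in $\mathcal M\cap\{|v|<r\}$ by $\alpha_\rho$. The image is open in $U_\rho$ by invariance of domain. For small $r$ it is also closed within the ball of radius $r/2$, so it contains this ball.

For $u\in U_\rho$ with $|u|<r/2$, let $\Theta(u)$ be the $v$-coordinate of the preimage of $u$. By uniqueness, $\Theta$ is continuous on $\mathbb B_{r/2}$. It is injective, since for $u\ne0$ the nonzero vector $h(\Theta(u))$ determines $\rho$. So its image is a neighborhood of $0$. □

### 4.3 A piece of the semidefinite cone

Let $n=s+1$ and $\mathcal P=\mathcal P_n(\mathbb A)$. Let $\Sigma$ be the $p$-dimensional manifold of extreme rays of $\mathcal P$.

**Proposition 4.4** *There is a linear identification of $V$ with the Hermitian matrices of order $n$ under which a nonempty open set of extreme rays of $K$ is an open subset of $\Sigma$.*

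**Proof** By Propositions 4.1 and 4.3, there are an open set $O\subseteq\mathcal M$ and a set $R\subseteq O$ of regular points, of positive measure, with the following property. For every $x\in R$, the boundaries of the ovals through $x$ cover $O$.

A nonzero $z\in K^*$ vanishes only on a null subset of $R$. Indeed, at a density point of its zero set its Hessian would vanish, whereas $\lambda\mapsto\lambda\cdot q$ is injective.

We now work in $V$. For $x_i\in R$ write $T_i$ for the linear span of $T_{x_i}$, and regard $\pi_{x_i}$ as the quotient map $\pi_i:V\to V/T_i$. Choose $x_1,\dots,x_n\in R$ successively, so that each $\rho_j=\pi_1(x_j)$, $j\ge2$, lies outside the face of $\mathcal P_s(\mathbb A)$ generated by the earlier ones. After an automorphism of $\mathcal P_s(\mathbb A)$, the $\rho_j$ are the diagonal matrix units, indexed by $2,\dots,n$.

*Step 1: a block decomposition.* For $i\ne j$ let $L_{ij}$ be the cone over the oval containing $x_i$ and $x_j$. Put

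$$
V_{ii}=\mathbb Rx_i,\qquad V_{ij}=T_i\cap T_j\cap\operatorname{lin}L_{ij}.
$$

The subspaces $T_i$ and $T_j$ cut $\operatorname{lin}L_{ij}$ in supporting hyperplanes of $L_{ij}$ at $x_i$ and $x_j$. So $\dim V_{ij}=a$.

Let $j,l\ge2$ be distinct. Then $\pi_1(L_{jl})$ lies in the face generated by $\rho_j+\rho_l$, which is a second order cone of dimension $a+2$. The boundary points of the oval in $O$ are mapped to extreme rays. Different points are mapped to different rays, since otherwise $L_{jl}$ would contain $x_1$, forcing $\rho_j$ and $\rho_l$ to be parallel.

By invariance of domain, the image contains neighborhoods of $\rho_j$ and $\rho_l$ in the boundary of that second order cone. So $\pi_1$ is injective on $\operatorname{lin}L_{jl}$, and it maps $V_{jl}$ onto the space of matrices supported in positions $(j,l)$ and $(l,j)$.

The spaces $V_{1j}$ correspond modulo $x_1$ to the $U_{\rho_j}$, which span $\mathbb R^p$. Hence the $V_{ij}$ span $V$. Since $\dim V=n+an(n-1)/2$, we get

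$$
V=\bigoplus_{i\le j}V_{ij},\qquad T_i=\bigoplus_jV_{ij}.
$$

*Step 2: the graph is quadratic.* Scale the points $y$ of $\mathcal M$ near $x_1$ so that their $V_{11}$-component is $x_1$. By strict differentiability, the components $b_j\in V_{1j}$, $j\geq2$, are local coordinates on $\mathcal M$. The remaining components $y_{jl}(b)$ are $o(|b|)$.

Let $y$ move on the boundary of an oval through $x_j$. Then $\pi_j(y)$ stays on a ray, so all components without the index $j$ stay fixed. By invariance of domain, $b_j$ fills an open set. Modulo $x_j$, the scaled points of the oval lie in an affine space of dimension $a$, on which $b_j$ is therefore an affine coordinate. So for $l\ne j$, the component $y_{jl}$ is affine in $b_j$.

It follows that near $b=0$, the component $y_{jl}$ depends only on $b_j$ and $b_l$. For $j\ne l$ it is affine in each of them and is $o(|b|)$, so it is bilinear.

Finally, $\pi_1(y)$ has rank one, so $y_{jj}(b_j)\,y_{ll}(b_l)=|y_{jl}(b_j,b_l)|^2$. Fix $b_l\ne0$. Then $y_{ll}(b_l)>0$, because $C\cap T_{x_1}=\{x_1\}$. So $y_{jj}$ is a quadratic form.

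Thus the scaled points are $x_1+b+\tilde q(b)$, with $\tilde q$ quadratic. Up to linear changes of coordinates, $\tilde q$ is the map $q$ of Proposition 4.3. So these points are the matrices $\binom1b\binom1b^*$ with $b\in\mathbb A^s$ small. □

### 4.4 From the piece to the whole cone

Let $O\subseteq\Sigma$ be the open set of Proposition 4.4. By Lemma 2.2 (1), all its points are regular. Call the rank two faces of $\mathcal P$ *lines*. They form a manifold of dimension $2(p-a)$, and any two points of $\Sigma$ lie on a line. Hausdorff measures below are taken on sets of rays.

**Proof that $\mathcal P\subseteq K$** Let $J$ be a line that meets $O$. By Proposition 4.3, there is a cone $F_J$ over an oval of $C$ that shares an open piece of its boundary with $J$. So $\operatorname{lin}F_J=\operatorname{lin}J$.

Suppose $F_J\ne J$. An $a$-sphere cannot be a proper subset of another, so $\partial F_J$ contains an open set of rays spanned by matrices of rank two. These are extreme rays of $K$, and they have positive $\mathcal H^a$-measure.

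By the Anderson–Klee theorem, $E$ has $\sigma$-finite $\mathcal H^p$-measure. Since $p>a$, we get $\mathcal H^{2p-a}(E)=0$. Apply the coarea inequality to the smooth map that sends a rank two matrix to the line whose span contains it. It shows that $F_J=J$ for almost every $J$ that meets $O$.

Through each $y\in\Sigma$ there is a nonempty open set of lines that meet $O$. By Fubini's theorem, almost every $y\in\Sigma$ is therefore an extreme ray of $K$. As $K$ is closed, $\mathcal P\subseteq K$.

**Proof that $K\subseteq\mathcal P$** We now have $K^*\subseteq\mathcal P$. For $y\in\Sigma$ that is extreme in $K$, the cone $y^\triangle$ lies in $\mathcal P\cap y^\perp$, and both have dimension $k$.

Suppose they differ. Then the relative boundary of $y^\triangle$ meets $\operatorname{ri}(\mathcal P\cap y^\perp)$ in a set of positive $\mathcal H^{k-2}$-measure. By (2.1), each $z$ in this set exposes a face of $K$ larger than a ray. That face has dimension at least three.

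By the Anderson–Klee theorem for $K^*$, the rays $z$ that expose such faces form an $\mathcal H^{d-2}$-null set. Apply the coarea inequality to the smooth map that sends a corank one matrix in $\mathcal P$ to the ray of $\Sigma$ orthogonal to it. Since $d-2-p=k-2$, we find $y^\triangle=\mathcal P\cap y^\perp$ for almost every $y$. So $K^*$ contains a dense subset of $\partial\mathcal P$, and $K^*=\mathcal P$.

**This proves Theorem 3.2.** □

## 5 Literature

**For Section 2** Residual subspaces, the implications (1.1) and the original boundary structure inequalities are from Pataki [18]. The rank bounds for semidefinite programs are due to Barvinok [2] and Pataki [17]. The gap of $\mathcal S^n_+$ corresponds to the convexity theorem of Dines [5]. Roshchina, Sang and Yost [20] showed that the list of face dimensions alone is unconstrained, and Roshchina and Tunçel [21] showed this even for spectrahedra. So the complementary faces are essential in (1.2).

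**For Section 3** The closest earlier inequality is Kuiper's bound $d\le p(p+3)/2$ for smooth substantial immersions of closed $p$-manifolds in $\mathbb R^d$ with the two-piece property; see [11]. It is the smooth counterpart of the case $a=1$. The local-to-global principle of Lemma 2.2 (1), and its use on Hessians in Proposition 4.3 (1), follow his idea.

The right side of (1.2) is the expression in Zak's bound for smooth complex projective varieties of dimension $p$ and secant defect $a$, when $a$ divides $p$ [23]. Both of these results assume smoothness. For $d=3$ and $p=1$, Theorem 3.1 is close to a theorem of Maio and Ntalampekos [16] on packings by strictly convex curves. Affine normalization of sections is a technique from the Monge–Ampère equation; see Caffarelli [3].

**For Section 4** Little and Pohl [15] characterized the real Veronese embedding among smooth immersions with the two-piece property. Kuiper [12] studied smooth tight embeddings of manifolds like projective planes, and Kuiper and Pohl [13] studied topological embeddings of $\mathbb{RP}^2$. Zak's extremal varieties are the complexifications of our $\Sigma$; see [23] and Chaput [4].

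Projection from tangent spaces is classical in that subject. Krauss, Schillewaert and Van Maldeghem [10] recover Veronese varieties from incidence axioms, in the spirit of Section 4.3. Labardini-Fragoso, Neumann-Coto and Takane [14] compare convex bodies with modular face lattices to the cones of Table 1, up to face-preserving homeomorphism. Subspaces of matrices with a multiple extreme eigenvalue were studied by Friedland and Loewy [9].

## A Proof of Lemma 3.6

All constants depend only on $p$. Call a section *good* if, in some normalization, the *deep set* $\{\tilde u\le-1/2\}$ has distance at least $\gamma$ from the boundary of the section. The constant $\gamma\in(0,1]$ is fixed in Step 1.

*Step 1: every section contains a good one.* Consider the ratio $\delta^{p+1}/\operatorname{vol}S$ over all sections $S$ inside the given section. It is bounded, because $u$ is Lipschitz there, so that $S$ contains a ball of radius proportional to $\delta$. Choose $S$ with ratio at least half the supremum, and normalize it.

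Let $v$ be a deep point at distance $r$ from $\partial S$. There is an affine $b$ with unit gradient, positive on $S$, with $b(v)=r$. The set $\{\tilde u<-b/(4r)\}$ is convex, contains $v$, and misses $\partial S$. So it is a section contained in $S\cap\{b<4r\}$. Its depth is at least $1/4$, and its volume is at most $4r(2p)^{p-1}$. The choice of $S$ bounds this volume below by a positive constant. Hence $r\ge\gamma$ for a suitable $\gamma$.

*Step 2: there is a $\kappa>0$ such that the deep set of every normalized good section contains a good section of diameter at most $\gamma/2$ and depth at least $\kappa$.* First we find such a section that need not be good, with some depth bound $\kappa_1$.

If there were no such $\kappa_1$, take a sequence of counterexamples. A subsequence converges locally uniformly on the interior of the limit of the domains. By goodness, the limit has minimum $-1$ and a compact sublevel set at $-3/4$. After adding a small generic linear function, it has a unique minimizer, lying where its value is below $-3/4$. So it has an arbitrarily small section there. The same affine function gives sections for all but finitely many terms of the sequence, a contradiction.

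Now apply Step 1 inside the section just found. The resulting good section has ratio at least a constant times $\kappa_1^{p+1}$. Subgradients on the deep set have norm at most $1/\gamma$, so this section contains a ball of radius $\gamma\delta/2$. Its ratio is therefore at most a constant times $\delta$, which gives $\kappa$.

*Step 3.* Starting with a good section $S_1\subseteq S_0$, apply Step 2 repeatedly to obtain $S_1\supseteq\dots\supseteq S_{j+1}$. We claim that $S_{j+1}$ is as required.

Fix $1\le i\le j$, and work in the normalization of $S_{j+1-i}$. The map $\Phi$ of $S_{j+1}$ sends $0$ to a deep point, and its linear part has norm at most $(\gamma/2)^i$. So $\Phi(\mathbb B_{2^i})\subseteq S_{j+1-i}$. The affine function defining $S_{j+1}$ has slope at most $1/\gamma$, and takes a value in $[-1,0]$ on $S_{j+1-i}$. The depth of $S_{j+1}$ is at least $\kappa^i$. Thus we may take $c_i=(2+2p/\gamma)\kappa^{-i}$. □

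## B Proof of Lemma 4.2

After a congruence we may assume $I\in\mathcal L$. The defining condition then says that the smallest eigenvalue of each member has multiplicity at least $a$. The same follows for the largest.

Let $Z\in\mathcal L$ be positive semidefinite with kernel $U\ne\{0\}$. Two further pencils arise.

(i) *The compressions of $\mathcal L$ to $U$ form an $a$-pencil.* Indeed, as $\epsilon\downarrow0$, the small eigenvalues of $Z+\epsilon R$, divided by $\epsilon$, tend to those of the compression of $R$.

(ii) *If $Z\ne0$, then $\mathcal L_U=\{R\in\mathcal L\mid RU=0\}$ is an $a$-pencil on $U^\perp$.* Indeed, suppose a semidefinite member has kernel $U'\supsetneq U$. By (i), the largest eigenvalue of the compression of $Z$ to $U'$ has multiplicity at least $a$. So $\dim U'-\dim U\ge a$.

**Proof of the bound** Let $b=\dim U\ge a$ be minimal, so that $\mathcal L$ is a $b$-pencil. If $b=p$, then $\dim\mathcal L=1$. Otherwise, all compressions to $U$ are scalar by (i).

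Suppose $R\in\mathcal L$ has zero compression to $U$. The $b$ small eigenvalues of $Z+\epsilon R$ coincide. To second order they are the eigenvalues of $-\epsilon^2RZ^+R$ compressed to $U$, where $Z^+$ is the pseudoinverse. So $\langle Ru,Z^+Ru\rangle$ is constant on the unit vectors of $U$. Hence $Ru=0$ for one nonzero $u\in U$ implies $R\in\mathcal L_U$. As $Ru\in U^\perp$, induction gives

$$
\dim\mathcal L\le1+(p-b)+\dim\mathcal L_U\le1+(p-a)+g(p-a)=g(p).
$$

**Proof of the equality case** Equality with $p>a$ forces $b=a$. It also forces $\dim\mathcal L_U=g(p-a)$ for the kernel $U$ of every semidefinite member of corank $a$.

By induction, $\mathcal L$ contains a semidefinite matrix of rank $a$. Its largest eigenvalue has multiplicity $a$, so it is a multiple of a projection $P_1$. Apply the same reasoning to $\mathcal L_U$ with $U=\ker(I-P_1)$, and continue. We obtain $I=P_1+\dots+P_s$, with mutually orthogonal projections $P_i\in\mathcal L$ of rank $a$. Write matrices in the corresponding blocks.

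By (i), the compression of $\mathcal L$ to $\ker P_i$ has dimension at most $g(p-a)$. It contains $\mathcal L_{\operatorname{im}P_i}$, so it equals this space. Thus $\mathcal L$ is closed under setting a block row and column to zero, and it is the direct sum of its blocks.

The diagonal blocks are scalar. An off-diagonal block has a largest singular value of multiplicity $a$, so it is a multiple of an orthogonal matrix. Hence the space $\mathcal L_{ij}$ of such blocks has dimension at most $a$. Since $g(p)=s+as(s-1)/2$, its dimension is exactly $a$.

If $s=2$, then $\mathcal L_{12}$ defines a norm-preserving bilinear map $\mathbb R^a\times\mathbb R^a\to\mathbb R^a$. By Hurwitz's theorem, this is the multiplication of $\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$ in suitable orthonormal bases, and we are done.

Let $s\ge3$, and take $B\in\mathcal L_{12}$ and $B'\in\mathcal L_{13}$. Evaluation at a nonzero vector maps $\mathcal L_{23}$ onto $\mathbb R^a$. So we can choose $B''\in\mathcal L_{23}$ such that $N=B''-B^TB'$ is singular. Let $c$ be the operator norm of $N$, and consider

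$$
\begin{pmatrix}I&B&B'\\ B^T&B^TB+cI&B''\\ B'^T&B''^T&B'^TB'+cI\end{pmatrix}\oplus I\ \in\ \mathcal L .
$$

By taking the Schur complement, we see that this matrix is semidefinite and singular. Its corank is at least $a$, so $N$ is a multiple of an orthogonal matrix. As $N$ is singular, $N=0$.

The same argument gives $\mathcal L_{ij}\mathcal L_{jl}\subseteq\mathcal L_{il}$ for all distinct indices. Choose orthonormal bases with $I\in\mathcal L_{1j}$ for all $j$. Then all the $\mathcal L_{ij}$ equal one $a$-dimensional associative division algebra, closed under transposition. By Frobenius' theorem it is $\mathbb R$, $\mathbb C$ or $\mathbb H$, acting on itself, and $\mathcal L$ is the space of Hermitian forms over it. □
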